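\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A\arabic{lema}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb I}
\newcommand{\Haus}{\mathbb H}
\newcommand{\E}{\mathcal E}
\newcommand{\Orb}{\mathcal O}
\newcommand{\Pb}{\mathbb P}

\title{\bf On Brownian counterexamples for nearest neighbor classification with a visual distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cholaquidis, Cuevas and Fraiman proposed comparing spectra through the Hausdorff distance $\Haus$ between their hypographs, and proved that the resulting $k$-NN classifier is consistent for a dense set of distributions. We construct counterexamples from the curve model of their simulations, taken in continuous time: a non-negative, uniformly Lipschitz random signal plus the absolute value of an independent Brownian bridge. First, if the area of the signal is bounded away from zero, these curves are separated with a margin, by their area, from explicit peak-picked versions of them. The $k$-NN error then tends to zero for the $L^2$ and supremum metrics, whereas with $\Haus$ almost every raw curve is asymptotically misclassified, however small the positive prior probability of the peak-picked class. Second, there are compact sets of probability arbitrarily close to one whose relative mass in the small balls of radius $r$ around almost every curve is at most $e^{-c/r}$. The order of this exponent is optimal up to a logarithm. Third, every regression function can be altered on a set of arbitrarily small probability so that the $k$-NN error tends to one minus the Bayes error. Distance ties are broken at random, and $k$ may be chosen from the data below a deterministic bound $o(n)$.
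\end{abstract}
\noindent{\it Key words}: Supervised classification, functional data analysis, Hausdorff metric, Besicovitch condition, Brownian bridge.

\section{Introduction: the scope of a consistency result}

A nearest neighbor classifier for curves is only as good as the distance on which it is built. For curves with narrow peaks, such as mass spectra, the usual metrics $d_2(f,g)=\|f-g\|_2$ and $d_\infty(f,g)=\|f-g\|_\infty$ have evident drawbacks: the first hardly notices a peak and the second overreacts when it is slightly displaced.

This led \citet{ccf} to work in the space $\E$ of non-negative upper semicontinuous functions on $[0,1]$, with the ``visual'' metric
$$\Haus(f,g)=d_H(H_f,H_g),\qquad H_f=\{(t,z):t\in[0,1],\ 0\le z\le f(t)\},$$
where $d_H$ is the Hausdorff distance in the Euclidean plane. They showed that $(\E,\Haus)$ is complete, separable and locally compact. Their Proposition 3 states that every distribution can be approximated by one for which the $k$-NN rule is consistent. The approximation keeps the law of the curves and replaces the regression function by an $\Haus$-continuous one.

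We ask how much of this approximation step can be dispensed with. One might hope that it is only needed for artificial laws, or for artificial labels. We show that neither hope is justified.

\subsection{The examples: their practical motivation}

Throughout the paper, $\mu$ is the law of a random curve
\begin{equation}\label{M}
Z=S+\sigma|W|.\tag{M}
\end{equation}
Here $\sigma>0$, $W$ is a standard Brownian bridge on $[0,1]$, and $S$ is a non-negative random function, independent of $W$, whose Lipschitz constant is at most a fixed number $\Lambda$. Before discretization, the curves simulated in \citet[Section 4]{ccf} have this form: $\sigma=1$, and $S$ is a randomly located triangular peak with $\Lambda=50$ and area at least $0.01$.

Spectra are often stored after a peak-picking step, which retains the tops of the curve and discards what lies between them. Suppose that raw and processed spectra are mixed, and that we only want to tell which is which. If the area of $S$ is bounded away from zero, and the processing is that of Section \ref{dist}, a threshold on the area does this without error. Nevertheless, the $k$-NN rule based on $\Haus$ ends up declaring almost every raw spectrum to be processed (Theorem \ref{two}). The reason is that a raw curve is exponentially more likely to be approximated by a processed curve than by another raw one (Theorem \ref{balls}).

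The same mechanism acts within the law $\mu$. The near neighbors of a typical curve are atypical curves, whose narrow valleys are too deep. This allows us to keep $\mu$, to change an arbitrarily small fraction of the labels, and to drive the $k$-NN error to the largest value that a classifier can have (Theorem \ref{worst}).

Section \ref{dist} introduces the peak-picking operator, reviews earlier work and gives the estimates for small balls. Section \ref{class} draws the consequences for classification, and Section \ref{concl} discusses their limitations. All proofs are deferred to the Appendix.

\section{The visual distance and a peak-picking operator}\label{dist}

We write $B(x,r)$ for the closed $\Haus$-ball. Since $\Haus\le d_\infty$, compact and Borel subsets of the space of continuous non-negative functions remain compact and Borel in $\E$. For $f\in\E$ and $r>0$, the dilation of $f$ is
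\begin{equation}\label{dil}
D_rf(t)=\max\Big\{f(s)+\sqrt{r^2-(t-s)^2}:\ s\in[0,1],\ |s-t|\le r\Big\},\qquad t\in[0,1].
\end{equation}
A point $(t,z)$ with $t\in[0,1]$ and $z\ge0$ is within $r$ of $H_f$ exactly when $z\le D_rf(t)$. Hence
\begin{equation}\label{ball}
f\in B(x,r)\quad\Longleftrightarrow\quad f\le D_rx\ \text{ and }\ x\le D_rf.
\end{equation}

Let $f$ be continuous, and let $V_\eps(f)$ be the compact set of those $s$ which attain the maximum defining $D_\eps f(t)$ for some $t$. These are the points touched by a disc of radius $\eps$ that rolls on top of the graph. We keep the curve at these points and taper it to zero around them:
$$\Phi_{\eps,w}f(t)=f(t)\Big(1-\frac{d(t,V_\eps(f))}{w}\Big)_+ .$$
Fix $\alpha>0$. The \emph{peak-picked curve at resolution} $\eps$ is $\Phi_\eps f=\Phi_{\eps,w}f$, where $w$ is the largest of the numbers $\eps/4,\eps/8,\dots$ for which $\int_0^1\Phi_{\eps,w}f\le\alpha$. If there is no such $w$, we put $\Phi_\eps f=f\,\ind_{V_\eps(f)}$. The relation $s\in V_\eps(f)$ is closed in $(s,\eps,f)$, so these operations are Borel.

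\begin{prop}\label{pick}
(a) Let $f\in\E$ be continuous and $r\ge\eps$. Then $D_r\Phi_\eps f=D_rf$, and $f\in B(x,r)$ implies $\Phi_\eps f\in B(x,r)$.

(b) Under {\rm(M)}, almost surely, $\Phi_\eps Z$ is continuous and has area at most $\alpha$ for every $\eps>0$.
\end{prop}

We denote by $\mu_1$ the law of $\Phi_\eps Z$, where $\eps$ is uniform on $(0,1)$ and independent of $Z$.

\subsection{Some related work}

\citet{pre81} constructed a Gaussian measure on a Hilbert space for which the density theorem fails. \citet{prt} obtained one for which it fails uniformly in the center of the ball, a uniformity that we do not claim. \citet{cg} related the consistency of $k$-NN to the differentiation of measures, and adapted an example of Preiss to show that the rule can be inconsistent.

The closest general result is due to \citet{pes}. In a complete separable space, $k$-NN is universally consistent if and only if the space is sigma-finite dimensional in the sense of Nagata. When it is not, he builds for each sequence $k_n$ a law with Bayes error zero for which the $k$-NN error does not tend to zero. His paper also records that the differentiation condition of C\'erou and Guyader must be assumed almost everywhere, and not only in probability.

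In all these examples the measure is designed for the purpose, so they do not decide what happens for a prescribed law such as (M). \citet{gpww} give conditions for consistency in terms of the law of a selected neighbor, and point out the need to check them for concrete functional laws. On the positive side, \citet{cflm} treat Poisson processes with Hausdorff-type distances, through the continuity of the regression function.

Several ideas used below come from elsewhere. Dilations and rolling discs belong to mathematical morphology \citep{ste}. That near neighbors may be atypical is known as hubness in data mining \citep{rni}, and as natural type selection in lossy compression \citep{zr}. Monotone resampling of constrained Brownian paths is used as in \citet{ch}; we carry it out with the four functions inequality of \citet{ad}, in the form given by \citet{kr}.

\subsection{Small balls under Brownian noise}

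\begin{thm}\label{balls}
There is an absolute constant $c>0$ such that the following hold under {\rm(M)}, for any $\alpha>0$.

(a) For $\mu$-almost every $x$ and all sufficiently small $r$,
$$\mu_1(B(x,r))\ge e^{c/r}\mu(B(x,r)).$$

(b) For every $\theta>0$ there is a compact set $K$ with $\mu(K)>1-\theta$ such that, for $\mu$-almost every $x$ and all sufficiently small $r$,
$$\mu(K\cap B(x,r))\le e^{-c/r}\mu(B(x,r)).$$

(c) If $K$ is any Borel set then, for $\mu$-almost every $x\in K$ and all sufficiently small $r$,
$$\mu(K\cap B(x,r))\ge e^{-4r^{-1}\log(1/r)}.$$
\end{thm}

How small $r$ must be depends on $x$, on the model and on $K$. Some comments are in order.

\begin{itemize}
\item[(i)] Proposition \ref{pick} gives only $\mu_1(B(x,r))\ge r\mu(B(x,r))$ for $r<1$. Part (a) says that peak-picking also brings into the ball many curves that were outside it.

\item[(ii)] By (b), the ball averages of $\ind_K$ tend to zero almost everywhere. Thus both forms of the Besicovitch condition stated in \citet[Section 3]{ccf} fail for $\mu$ and this regression function. By (c), the order $1/r$ of the exponent cannot be improved by more than a factor $\log(1/r)$.

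\item[(iii)] The proof rests on an asymmetry of (\ref{ball}). Deepening a narrow valley of $f$ does not alter $D_rf$, so it never takes $f$ out of the ball. Raising the floor of the valley may violate $f\le D_rx$. Brownian noise has essentially no preference between the two moves. We show that, inside a typical ball, the upward move is forbidden at a number of places of order $1/r$.
\end{itemize}

\section{Consequences for the classification of curves}\label{class}

\noindent{\it The rules under study}

\medskip
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ formed by a curve and a label in $\{0,1\}$. Write $\eta(x)=\Pb(Y=1|X=x)$, and let $L^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$ be the Bayes error.

By a \emph{$k$-NN rule} $g_n$ we mean a majority vote among the $k$ nearest training curves. The number $k$ may depend on the data, provided that $1\le k\le k_n$ for a deterministic sequence with $k_n/n\to0$. This covers cross-validation over such a range. Distance ties are broken by independent uniform marks attached to the observations, and voting ties by a fair coin.

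We let $L_n$ be the conditional probability of error given the training sample. It always lies between $L^*$ and $1-L^*$. The rule is consistent if $L_n\to L^*$ in probability.

\medskip
\noindent{\it Two populations separated by their area}

\begin{thm}\label{two}
Assume {\rm(M)} and $\int_0^1S\ge2\alpha$ almost surely. Let $X$ have law $\mu$ given $Y=0$ and law $\mu_1$ given $Y=1$, with $\Pb(Y=1)=\lambda\in(0,1)$. Then $Y=\ind\{\int_0^1X\le\alpha\}$ almost surely, and:

(a) every $k$-NN rule based on $d_2$ or on $d_\infty$ satisfies $L_n\to0$ in probability;

(b) every $k$-NN rule based on $\Haus$ satisfies $\Pb(g_n(x)=1)\to1$ for $\mu$-almost every $x$. In particular, $\liminf_n\mathbb EL_n\ge1-\lambda$.
\end{thm}

For instance, if one curve in a hundred is peak-picked, the expected error with $\Haus$ has lower limit at least $0.99$. Both classes consist of continuous curves, and the label is given by a linear functional with a margin. So continuity of $\eta$ in the classical metrics is no substitute for continuity in $\Haus$.

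\medskip
\noindent{\it Keeping the law of the curves}

\medskip
The next result involves no second population of curves.

\begin{thm}\label{worst}
Let $X$ have the law $\mu$ of {\rm(M)}, and use the distance $\Haus$.

(a) For every Borel function $\eta_0:\E\to[0,1]$ and every $\theta>0$ there is a regression function $\eta$, with $\mu(\eta\ne\eta_0)<\theta$, under which every $k$-NN rule satisfies
$$L_n\longrightarrow1-L^*\quad\text{in probability}.$$
Here $L^*$ is the Bayes error of $\eta$. If $\eta_0$ takes only the values $0$ and $1$, so does $\eta$, and then $L^*=0$ and $L_n\to1$.

(b) Fix a deterministic sequence $k=k_n$ with $k_n/n\to0$. The regression functions for which the rule is consistent form a meagre subset of the complete metric space $\{\eta\in L^1(\mu):0\le\eta\le1\}$.
\end{thm}

This marks the limit of Proposition 3 in \citet{ccf}. For the law of their simulated curves, and $k_n\to\infty$, the good regression functions are dense but of the first category. Those for which $k$-NN attains the worst possible error are dense as well.

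\section{Concluding remarks}\label{concl}

The results are asymptotic and concern curves observed in continuous time. The constant $c$ given by the proof is extremely small. There is therefore no conflict with the good performance reported by \citet{ccf} on a grid of $100$ points, and we do not claim inconsistency for the particular labels used in that experiment.

The failure belongs to the combination of $\Haus$ with the $k$-NN rule. Since $\E$ is separable, other rules based on $\Haus$, such as that of \citet{hksw}, are universally consistent. We do not know whether the logarithmic gap between parts (b) and (c) of Theorem \ref{balls} can be closed. Nor do we know whether the theorem extends to non-Markov noise, such as fractional Brownian motion.

\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{pick}.}
(a) Let $s$ attain the maximum in (\ref{dil}). The lower half of the circle of radius $r$ centered at $(t,D_rf(t))$ passes through $(s,f(s))$ and lies nowhere below the graph. Shrink the disc toward $(s,f(s))$ by the factor $\eps/r$. The new disc is contained in the old one, its center has abscissa in $[0,1]$, and its lower half-circle passes through $(s,f(s))$. Hence $s\in V_\eps(f)$.

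Since $\Phi_\eps f\le f$, with equality on $V_\eps(f)$, we get $D_r\Phi_\eps f=D_rf$. The second assertion follows from (\ref{ball}).

(b) Suppose that $s\in(0,1)$ attains the maximum in $D_\eps f(t)$. Comparison with $s+h$ if $t\ge s$, or with $s-h$ if $t\le s$, gives $f(s\pm h)-f(s)\le O(h^2)$ as $h\downarrow0$, for the corresponding sign. On the other hand, for a fixed $s$, almost surely $W(s)\neq0$ and $\limsup_{h\downarrow0}(Z(s\pm h)-Z(s))/h=\infty$ for both signs. By Fubini's theorem, almost surely all the sets $V_\eps(Z)$ are Lebesgue null. They are closed, so $\int\Phi_{\eps,w}Z\to0$ as $w\to0$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{balls}.}
We need some notation and four auxiliary results. Given $r$, define $\ell=2^{-m}$ by $4\ell\le r<8\ell$, and put
$$\rho=r/\ell\in[4,8),\qquad N=\lfloor1/(100\ell)\rfloor,\qquad \kappa=100(\Lambda+1)\sqrt\ell/\sigma .$$
We always take $m$ so large that $\kappa\le1/200$. For $j=1,\dots,N$, \emph{block} $j$ is the interval of length $100\ell$ centered at $c_j=(100j-50)\ell$. We view a function $f$ on that block through
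$$f_j(t)=\frac{f(c_j+\ell t)}{\sigma\sqrt\ell},\qquad |t|\le50 .$$
In these coordinates $S_j$ has Lipschitz constant at most $\kappa/100$, and hence oscillation at most $\kappa$. Moreover $8\ell\le\kappa\sigma\sqrt\ell$, so
\begin{equation}\label{flat}
0\le(D_rf)_j(t)-\max_{|s-t|\le\rho}f_j(s)\le\kappa,\qquad |t|\le42 .
\end{equation}

The \emph{core} of a block is its part $|t|<1$. Let $\varphi(t)=(1-|t|)_+$ and
$$u_j(f)=f_j(0)-\tfrac12\big(f_j(-1)+f_j(1)\big).$$
The \emph{flip} $\tau_jf$ is obtained by replacing $f_j$ with $f_j-2u_j(f)\varphi$. It changes the sign of $u_j$ and alters $f$ only in the core. Block $j$ is \emph{active} for a continuous $f\in\E$ if $0<|u_j(f)|\le25$ and both $g=f$ and $g=\tau_jf$ satisfy
\begin{equation}\label{active}
f_j(36)+1\le g_j(t)\le\min\{f_j(-3),f_j(3)\}-1\qquad\text{for }|t|\le2 .
\end{equation}
The upper inequality will hide the core from the rolling disc. The lower one will keep the noise away from zero.

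Flipping an active block does not change the set of active blocks. The \emph{orbit} $\Orb(f)$ consists of the functions obtained from $f$ by flipping any set of active blocks.

\begin{lema}\label{orbit}
All members of an orbit have the same image under $D_r$, and the same image under $\Phi_\eps$ for $3\ell\le\eps\le4\ell$. If the orbit meets $B(x,r)$, there is a set of active blocks, called \emph{forced}, such that the intersection consists exactly of the members with $u_j<0$ at every forced block.
\end{lema}

\begin{proof}
Let $j$ be active and $3\ell\le\eps\le8\ell$. Suppose that $|s-c_j|\le2\ell$ and $|t-s|\le\eps$. One of the two points $s'=c_j\pm3\ell$ satisfies $|t-s'|\le\eps$. By (\ref{active}), for $g=f$ and for $g=\tau_jf$,
$$g(s')\ge g(s)+\sigma\sqrt\ell>g(s)+\eps .$$
Thus $s$ does not attain the maximum in $D_\eps g(t)$. It follows that $f$ and $\tau_jf$ have the same $D_\eps$ and the same $V_\eps$, and that this set is at distance at least $\ell$ from the core. If $\eps\le4\ell$ and $w\le\eps/4$, then $\Phi_{\eps,w}f$ and $\Phi_{\eps,w}\tau_jf$ vanish on the core and agree elsewhere. This proves the first assertion.

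Now suppose that the orbit meets the ball. Then $x\le D_rg$ for all its members $g$, and $g\le D_rx$ outside the active cores. On each active core, the version with $u_j<0$ lies below the other one. So the inequality $g\le D_rx$ holds there either for both versions or only for the one with $u_j<0$.
\end{proof}

\begin{lema}\label{signs}
There is a $\sigma$-field $\mathcal F$, depending on $m$, which determines $\Orb(Z)$ and has the following property. Given $\mathcal F$, the signs of $u_j(Z)$ at the active blocks are independent, and each sign has probability within $25\kappa$ of $1/2$.
\end{lema}

\begin{proof}
Put $U=\sigma W$. Let $\mathcal G$ be generated by $S$, by $U$ outside the cores, and by the functions $U_j-u_j(U)\varphi$. By the midpoint construction of the Brownian bridge, the $u_j(U)$ are independent $N(0,1/2)$ variables, independent of $\mathcal G$.

Let $e_j$ be the sign of $U_j(-1)$, and let $v_j=u_j(S)+e_ju_j(U)$. Given $\mathcal G$, the $v_j$ are independent with laws $N(u_j(S),1/2)$. On $[-1,1]$ we have $S_j+e_jU_j=h_j+v_j\varphi$, where $h_j$ is $\mathcal G$-measurable.

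Observe that $Z_j(36)+1\ge S_j(36)+1>\max S_j$. Therefore, if either of the functions $Z_j$ and $h_j+v_j\varphi$ is at least $Z_j(36)+1$ on $[-1,1]$, then $U_j$ has no zero there. In that case the two functions coincide and $u_j(Z)=v_j$. Consequently, $j$ is active if and only if $0<|v_j|\le25$, both $h_j\pm v_j\varphi$ satisfy the bounds in (\ref{active}) on $[-1,1]$, and $Z_j$ satisfies them on $1\le|t|\le2$. Given $\mathcal G$, this is a condition on $|v_j|$ alone.

Let $\mathcal F$ be generated by $\mathcal G$, all the $|v_j|$, and the $v_j$ of the inactive blocks. It determines the orbit. The remaining signs are conditionally independent, with odds $\exp(4|v_j|u_j(S))$. These odds lie in $[e^{-100\kappa},e^{100\kappa}]$, and $|(1+e^{-y})^{-1}-1/2|\le|y|/4$ for all real $y$.
\end{proof}

A \emph{reflected bridge} is a reflected Brownian motion on a compact interval, conditioned on its two end values. Its finite-dimensional densities are normalized products of the kernels
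$$Q_t(y,z)=\frac{e^{-(y-z)^2/2t}+e^{-(y+z)^2/2t}}{\sqrt{2\pi t}}=\frac{2e^{-(y^2+z^2)/2t}}{\sqrt{2\pi t}}\cosh(yz/t),\qquad y,z\ge0 .$$
Summing over signs in the densities of $W$ shows that, given $|W|$ outside a fixed interval, $|W|$ is a reflected bridge on that interval. The first expression for $Q_t$ shows that a reflected bridge is a mixture which gives weight at least $1/2$ to the absolute value of the ordinary Brownian bridge with the same end values.

We use the four functions inequality \citep[Theorem 2.1]{kr}: if non-negative measurable functions on $[0,\infty)^d$ satisfy $f_1(y)f_2(z)\le f_3(y\vee z)f_4(y\wedge z)$ for all $y,z$, then $\int f_1\int f_2\le\int f_3\int f_4$. Maxima and minima are taken coordinatewise.

\begin{lema}\label{lattice}
Let $\pi,\pi'$ be the laws of reflected bridges on $[a,b]$, each end value of $\pi$ being at least the corresponding one of $\pi'$. Let $A,A',A''$ be Borel sets of non-negative continuous paths such that $y\vee z\in A''$ whenever $y\in A$ and $z\in A'$. Then $\pi(A'')\ge\pi(A)\pi'(A')$.
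\end{lema}

\begin{proof}
By inner regularity we may take $A$ and $A'$ compact. Then $C=\{y\vee z:y\in A,\ z\in A'\}$ is a compact subset of $A''$. Let $R_i$ denote restriction to the interior points of the $i$th dyadic subdivision of $[a,b]$, and let $f,f'$ be the densities of the images of $\pi,\pi'$ under $R_i$.

We have $\partial_y\partial_z\log Q_t\ge0$ on $[0,\infty)^2$. Together with the order of the end values, this gives $f(y)f'(z)\le f(y\vee z)f'(y\wedge z)$. The four functions inequality, applied to $f\ind_{R_iA}$, $f'\ind_{R_iA'}$, $f\ind_{R_iC}$ and $f'$, yields
$$\pi(A)\pi'(A')\le\pi(R_i^{-1}R_iC).$$
Since $C$ is compact, the sets $R_i^{-1}R_iC$ decrease to $C$.
\end{proof}

Let $F$ be the number of forced blocks of $\Orb(Z)$ for the ball $B(x,r)$, with $F=0$ if the orbit misses the ball. It is $\mathcal F$-measurable. The next lemma is the main step.

\begin{lema}\label{many}
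There is an absolute constant $\gamma>0$ such that, for $\mu$-almost every $x$ and all sufficiently small $r$,
$$\Pb\big(F<\gamma N\mid Z\in B(x,r)\big)\le e^{-\gamma^2N}.$$
\end{lema}

\begin{proof}
By separability, almost every $x$ lies in the support of $\mu$, so the conditioning is legitimate.

\medskip
\emph{Step 1: the center has many V-shaped valleys.} Let $\psi$ be the even continuous function which equals $20\min\{|t|,11\}$ for $|t|\le27$, vanishes for $|t|\ge28$, and is linear in between. Call block $j$ \emph{good} for $x$ if
$$|x_j(t)-x_j(0)-\psi(t)|\le1\qquad\text{for }|t|\le50 .$$

For $\sigma$ times a standard Brownian motion, the same inequality with $1/2$ in place of $1$ holds independently in different blocks. Its probability $p_0>0$ is an absolute constant. By Hoeffding's inequality and the Borel--Cantelli lemma, among the blocks contained in a given interval with rational endpoints, the proportion with this property tends almost surely to $p_0$ as $m\to\infty$. By absolute continuity, this also holds for $\sigma W$ and $-\sigma W$ on all such closed intervals in $(0,1)$.

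The zero set of $W$ is almost surely closed and null. So there are finitely many disjoint intervals of this kind, of total length greater than $3/4$, on which $W$ does not vanish. On each of them $Z=S\pm\sigma W$, and $S_j$ oscillates by less than $1/2$. Hence $\mu$-almost every $x$ has at least $p_0N/2$ good blocks for all large $m$. Fix such an $x$, and write $B=\{Z\in B(x,r)\}$.

\medskip
\emph{Step 2: a curve which stays high in a good block makes it forced.} Let $j$ be good, and put
$$\beta(t)=x_j(0)+20\min\{|t|+\rho,11\}.$$
By (\ref{flat}),
\begin{equation}\label{barrier}
\beta-1\le(D_rx)_j\le\beta+2\ \text{ on }[-19,19],\qquad (D_rx)_j(36)\le x_j(0)+2 .
\end{equation}
For $|t|\le3$ we have $\beta(t)=\beta(0)+20|t|$, and $\beta(0)\ge x_j(0)+80$. Define
$$E_j=\{Z_j\ge\beta-3\text{ on }[-3,3]\}.$$

On $E_j\cap B$ we have $\beta-3\le Z_j\le\beta+2$ on $[-3,3]$, and so $-25\le u_j(Z)\le-15$. For $|t|\le2$ it follows that
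$$\beta(0)-3\le Z_j(t)\le(\tau_jZ)_j(t)\le\beta(0)+20|t|+2+50\varphi(t)\le\beta(0)+52 .$$
Also $Z_j(\pm3)\ge\beta(0)+57$ and $Z_j(36)\le\beta(0)-78$. Thus $j$ is active. Finally,
$$(\tau_jZ)_j(0)\ge\beta(0)+27>(D_rx)_j(0),$$
so $\tau_jZ$ is outside the ball. Hence $j$ is forced.

\medskip
\emph{Step 3: staying high has conditional probability bounded below.} We claim that there is an absolute constant $p>0$ such that
\begin{equation}\label{energy}
\Pb(E_j\cap B\cap G)\ge p\,\Pb(B\cap G)
\end{equation}
for every good $j$ and every event $G$ determined by $Z$ outside block $j$.

On the windows $J_-=[-11-\rho,-11+\rho]$ and $J_+=[11-\rho,11+\rho]$, the function $\beta$ equals $x_j(0)+220$. On $B$, the inequality $x\le D_rZ$ and (\ref{flat}) give
$$\max_{J_\pm}Z_j\ge x_j(\pm11)-\kappa>x_j(0)+218 .$$
So $Z_j>\beta-2$ somewhere in each window.

Take a finite grid in $J_-\cup J_+$. Let $a$ be the leftmost grid point of $J_-$, and $b$ the rightmost grid point of $J_+$, at which $Z_j\ge\beta-2$. When they exist, $-19\le a\le-3$ and $3\le b\le19$. The event that $(a,b)$ takes a given value depends only on the path outside that open interval. Therefore, given $S$, $a$, $b$ and the path outside $(a,b)$, the process $Z_j-S_j$ on $[a,b]$ is a reflected bridge. Call its law $\pi$.

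Let $A$ be the set of non-negative paths $y$, with the end values of $\pi$, for which $S_j+y$ completes the outside path to an element of $B(x,r)$. Let $A''$ consist of those $y\in A$ for which $E_j$ also holds. We show that $\pi(A'')\ge p\,\pi(A)$, and may assume that $A$ is not empty.

Then (\ref{barrier}) gives $S_j\le Z_j(36)+\kappa\le x_j(0)+3$ throughout the block. So the function $\zeta=\beta-2-S_j$ exceeds $1$ on $[a,b]$, and it has Lipschitz constant at most $21$. Let $\pi'$ be the law of the reflected bridge from $\zeta(a)$ to $\zeta(b)$. By the choice of $a$ and $b$, its end values are at most those of $\pi$. Let $A'$ be the set of paths $z$ with these end values and with $|z-\zeta|\le1$ on $[a,b]$.

If $y\in A$ and $z\in A'$, then $y\vee z\in A''$. Indeed, $y\vee z$ has the end values of $y$. Raising the curve preserves the second inequality in (\ref{ball}). The first one is preserved because $S_j+z\le\beta-1\le(D_rx)_j$. Lastly, $S_j+z\ge\beta-3$, so $E_j$ holds. By Lemma \ref{lattice}, $\pi(A'')\ge\pi(A)\pi'(A')$.

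Let $p_*>0$ be the probability that a Brownian bridge from $0$ to $0$ of length $38$ stays in $[-1,1]$. By scaling, a shorter bridge does so with at least this probability. Shifting a centered bridge by a function $h$ that vanishes at both ends multiplies the probability of a symmetric set by at least $\exp(-\frac12\int h'^2)$; this follows from the Cameron--Martin formula and Jensen's inequality. Take for $h$ the difference between $\zeta$ and its chord, so that $\int h'^2\le\int\zeta'^2\le38\cdot21^2$. The mixture representation of $\pi'$ then gives
$$\pi'(A')\ge\tfrac12e^{-19\cdot21^2}p_*=:p .$$

After integration we have $\Pb(E_j\cap B\cap G)\ge p\,\Pb(B\cap G\cap\{a,b\text{ exist}\})$. Let the grids increase to a dense set. By continuity of the paths, $a$ and $b$ eventually exist on $B$. This proves (\ref{energy}).

\medskip
\emph{Step 4: conclusion.} By (\ref{energy}), conditionally on $B$ and on the indicators of the other events $E_i$, each $E_j$ has probability at least $p$. By Steps 1 and 2, the conditional law of $F$ given $B$ therefore dominates a binomial law with at least $p_0N/2$ trials and success probability $p$. Hoeffding's inequality gives the lemma with $\gamma=pp_0/4$.
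\end{proof}

We can now prove the three parts of the theorem. Note that $N\ge1/(25r)-1$ and $\ell>r/8$.

\medskip
(a) Let $O$ be the event that $\Orb(Z)$ meets $B(x,r)$. By Lemmas \ref{orbit} and \ref{signs}, $\Pb(B|\mathcal F)\le(2/3)^F\ind_O$. With Lemma \ref{many} we get, for almost every $x$ and small $r$,
$$\tfrac12\mu(B(x,r))\le\Pb(B\cap\{F\ge\gamma N\})\le(2/3)^{\gamma N}\Pb(O).$$
On $O$, Lemma \ref{orbit} and Proposition \ref{pick}(a) show that $\Phi_\eps Z\in B(x,r)$ for all $\eps\in[3\ell,4\ell]$. Hence
$$\mu_1(B(x,r))\ge\ell\,\Pb(O)\ge\tfrac\ell2(3/2)^{\gamma N}\mu(B(x,r)).$$
This gives (a) for any $c<\gamma\log(3/2)/25$.

\medskip
(b) Let $T_m(f)$ be the number of active blocks with $u_j(f)<0$ minus the number with $u_j(f)>0$. It depends only on $f$ and $m$, not on $x$ or on the decomposition of $f$ into signal and noise.

Given $\mathcal F$, the variable $T_m(Z)$ is a sum of at most $N$ independent signs. Its mean is at most $50\kappa N=O(\sqrt N)$ in absolute value. So $\Pb(T_m(Z)>N^{3/4})\le e^{-\sqrt N/8}$ for large $m$, which is summable in $m$. For $m_0$ large enough, the set
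$$\{f:\ T_m(f)\le N^{3/4}\text{ for all }m\ge m_0\}$$
thus has probability greater than $1-\theta$. Let $K$ be a compact subset of it with the same property.

Now condition on $\mathcal F$ and on $B$. By Lemma \ref{orbit} this fixes the forced signs and leaves the law of the others unchanged. So $T_m(Z)$ equals $F$ plus a sum of at most $N$ independent signs with total mean $O(\sqrt N)$. If $F\ge\gamma N$ and $m$ is large, Hoeffding's inequality bounds the conditional probability of $\{T_m(Z)\le N^{3/4}\}$ by $e^{-\gamma^2N/8}$. With Lemma \ref{many},
$$\frac{\mu(K\cap B(x,r))}{\mu(B(x,r))}\le e^{-\gamma^2N}+e^{-\gamma^2N/8}$$
for almost every $x$ and small $r$. This gives (b) for any $c<\gamma^2/200$.

\medskip
(c) Fix $M>0$. Divide $[0,1]$ into $2i$ equal closed intervals $I$, and group the continuous functions bounded by $M$ according to the integers $\lfloor2i\max_If\rfloor$. There are at most $(2iM+1)^{2i}$ groups, each of $\Haus$-diameter at most $1/i$. The groups that meet $K$ in probability at most $i^{-3i}$ account for at most $(2iM+1)^{2i}i^{-3i}$ of the mass of $K$. This is summable in $i$.

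By the Borel--Cantelli lemma, and since $M$ is arbitrary, almost every $x\in K$ satisfies $\mu(K\cap B(x,1/i))\ge i^{-3i}$ for large $i$. Take $i=\lceil1/r\rceil$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{two}.}
The following conditioning argument is standard; compare \citet{cg}. We include it in order to cover data-dependent values of $k$.

\begin{lema}\label{vote}
Let $X$ take values in a separable metric space with distance $d$, and let $x$ belong to the support of its law. If $\Pb(Y=i\mid d(X,x)\le r)\to1$ as $r\downarrow0$, then $\Pb(g_n(x)=i)\to1$ for every $k$-NN rule based on $d$.
\end{lema}

\begin{proof}
Fix $\delta\in(0,1/16)$. Choose $r_0>0$ such that $\Pb(Y\ne i,\,X\in C)\le\delta\,\Pb(X\in C)$ for every closed ball $C$ centered at $x$ with radius in $(0,r_0]$. By monotone limits, this also holds for open balls and for radius zero.

Order the observations lexicographically by distance to $x$ and mark. Suppose that the $(k+1)$th has distance $R\le r_0$ and mark $v$. Conditionally on this, the first $k$, in random order, are independent. Their law is that of $(X,Y)$ reweighted by
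$$(1-v)\ind\{d(X,x)<R\}+v\,\ind\{d(X,x)\le R\}.$$
Each of them therefore has a label different from $i$ with probability at most $\delta$, and at least half of them do so with probability at most $2^k\delta^{k/2}$.

The sum of these bounds over all $k\ge1$ is at most $4\sqrt\delta$. The probability that the $(k_n+1)$th distance exceeds $r_0$ tends to zero by the law of large numbers. Hence $\limsup_n\Pb(g_n(x)\ne i)\le4\sqrt\delta$, however $k\le k_n$ is selected.
\end{proof}

Almost surely, curves of class $0$ have area at least $2\alpha$, and curves of class $1$ are continuous with area at most $\alpha$. Since $|\int f-\int g|\le d_2(f,g)\le d_\infty(f,g)$, the two classes are at distance at least $\alpha$ in both classical metrics. Lemma \ref{vote} and dominated convergence give (a).

For $\Haus$, Theorem \ref{balls}(a) shows that, for $\mu$-almost every $x$ and small $r$,
$$\Pb(Y=0\mid X\in B(x,r))\le\frac{1-\lambda}{\lambda}e^{-c/r}.$$
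Lemma \ref{vote} and dominated convergence give (b). \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{worst}.}
(a) Call a Borel set $A$ \emph{thin} if $\mu(A\cap B(x,r))/\mu(B(x,r))\to0$ as $r\downarrow0$ for $\mu$-almost every $x$. Borel subsets and finite unions of thin sets are thin. By Theorem \ref{balls}(b) and inner regularity, every Borel set contains compact thin sets of probability arbitrarily close to its own.

Choose numbers $\delta_i\in(0,1/i]$, with $\delta_1<\theta$, so small that
$$\mu\{x:\mu(B(x,2^{-i-1}))<i\delta_i\}\le2^{-i}.$$
By the Borel--Cantelli lemma,
\begin{equation}\label{tail}
\delta_i/\mu(B(x,2^{-i-1}))\longrightarrow0\qquad\text{for almost every }x .
\end{equation}

We construct compact thin sets $\emptyset=K_0\subset K_1\subset\cdots$, with $\mu(K_i^c)\le\delta_i$ for $i\ge1$, together with a labeling $g$ for which $K_i\cap\{g=0\}$ and $K_i\cap\{g=1\}$ are compact. At stage $i$ we first define a Borel function $h_i:K_{i-1}^c\to\{0,1\}$. We then add to $K_{i-1}$ sufficiently large compact thin subsets of $\{h_i=0\}$ and $\{h_i=1\}$, and put $g=h_i$ on them.

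Take $h_1=\ind\{\eta_0>1/2\}$. For $i\ge2$, put $h_i(y)=1$ if there is $j<i$ with $\Haus(y,K_j)\le2^{-i}$ and the least such $j$ satisfies
$$\Haus\big(y,K_j\cap\{g=0\}\big)\le2^{-i}.$$
Otherwise put $h_i(y)=0$. Distances to the empty set are infinite. On the null set $(\bigcup_iK_i)^c$, let $g=0$.

Let $x\in K_j\setminus K_{j-1}$. The compact set $C=K_{j-1}\cup(K_j\cap\{g\ne g(x)\})$ does not contain $x$, so we can choose $i_0\ge j$ with $\Haus(x,C)>2^{-i_0}$. Suppose that $i_0<i'\le i$ and that $y\in B(x,2^{-i})$ belongs to $K_{i'}\setminus K_{i'-1}$. Then $\Haus(y,x)\le2^{-i'}$ and $\Haus(y,C)>2^{-i'}$. So the least index in the definition of $h_{i'}(y)$ is $j$, and $g(y)=1-g(x)$. We have shown that
\begin{equation}\label{opp}
B(x,2^{-i})\cap\{g=g(x)\}\subset K_{i_0}\cup K_i^c\qquad\text{for all }i\ge i_0 .
\end{equation}

Define $\eta=\eta_0$ on $K_1$ and $\eta=g$ elsewhere. Then $\mu(\eta\ne\eta_0)<\theta$, and $g$ is a Bayes rule for $\eta$. Outside $K_1$ the label $Y$ equals $g(X)$. For $2^{-i-1}<r\le2^{-i}$ with $i\ge i_0$, (\ref{opp}) therefore gives
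$$\Pb\big(Y=g(x)\mid X\in B(x,r)\big)\le\frac{\mu(K_{i_0}\cap B(x,r))}{\mu(B(x,r))}+\frac{\delta_i}{\mu(B(x,2^{-i-1}))}.$$
For almost every $x$ both terms tend to zero, by thinness and (\ref{tail}). By Lemma \ref{vote}, $\Pb(g_n(X)\ne1-g(X))\to0$. The rule $1-g$ has error $1-L^*$, so $\mathbb E|L_n-(1-L^*)|\to0$.

\medskip
(b) Coupling the $n+1$ labels shows that, for fixed $n$, $\mathbb EL_n$ is an $(n+1)$-Lipschitz function of $\eta\in L^1(\mu)$. The Bayes error is also continuous in $\eta$. Hence
$$\mathcal R=\bigcap_{i\ge1}\bigcup_{n\ge i}\{\eta:\ \mathbb EL_n+L^*>1-1/i\}$$
is a $G_\delta$ set, and it is dense by (a). If the rule is consistent for some $\eta\in\mathcal R$, then $2L^*\ge1$, so $\eta=1/2$ almost everywhere. Apart from this one non-isolated point, all the regression functions for which the rule is consistent lie in the meagre complement of $\mathcal R$. \qed

\end{document}
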